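\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PPd}{\mathcal{P}^2(\R^d)}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\DN}{\mathcal{D}_N}

\title{When Does Pairwise Displacement Interpolation\\ Compute a Wasserstein Barycenter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider agents that hold probability measures on $\R^d$ and update them by displacement interpolation along random edges of a graph, as in the PaWBar algorithm of Cisneros-Velarde and Bullo. We determine when their limit is a Wasserstein barycenter with the weights generated by the run. For arbitrary measures with finite second moments on any strongly connected digraph, this holds almost surely, for some way of breaking ties between optimal plans, if and only if the measures have a coupling in which every pair is optimal. When this condition fails initially, discrete and smooth measures behave in opposite ways. Finitely supported measures with rational masses come to satisfy it at a random time, whose tail is geometric uniformly in the dimension and in the positions of the atoms. For positive H\"older densities, the limit of the directed algorithm is almost surely not the corresponding barycenter of the measures held at any time.
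\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Cisneros-Velarde and Bullo~\cite{CVB} introduced a gossip algorithm for probability measures, called PaWBar. At each step a random edge is activated. In the \emph{directed} version one endpoint moves toward the other along a Wasserstein geodesic, and in the \emph{symmetric} version both move to the midpoint. The Euclidean analogue converges to a weighted average of the initial values. We ask when PaWBar converges to the barycenter with the same weights.

Two positive answers are given in~\cite{CVB}. For uniform measures on $N$ distinct points, the limit is a barycenter of the measures held at a finite random time, for which no bound is given~\cite[Theorem~3.4]{CVB}. For absolutely continuous measures forming a compatible collection closed under interpolation, the limit is the barycenter of the initial measures~\cite[Theorem~3.7]{CVB}. The authors conjecture that absolute continuity alone is enough, and they leave the case of general measures open~\cite[Conjecture~1 and Remark~3.11]{CVB}.

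\paragraph*{Wasserstein barycenters and compatible measures}
Wasserstein barycenters were introduced by Agueh and Carlier~\cite{AC}. Boissard, Le Gouic and Loubes~\cite{BLL} proved that successive two-point interpolations give the barycenter when the measures are admissible deformations of one absolutely continuous template. They also observed that this fails for general Gaussians. Their condition is studied under the name of compatibility in~\cite[Section~2.3]{PZ}, where it is related to commuting Jacobians. In these works and in~\cite{CVB}, compatibility serves as a sufficient condition.

\paragraph*{Distributed algorithms for Wasserstein barycenters}
Bishop and Doucet~\cite{BD} analyzed agents that repeatedly compute the barycenter of their neighborhood, for measures on the line. Jung and Jung~\cite{JJ} proved consensus for that protocol on $\R^d$, for absolutely continuous measures and undirected graphs that are jointly connected over bounded time windows. Their convergence to a limit is in $W_p$ for $p<2$, or in $W_2$ under a higher moment assumption, and they do not identify the limit. Pairwise midpoint gossip has been analyzed under upper curvature bounds~\cite{BJ}, which the Wasserstein space lacks when $d\ge2$. Other works design different algorithms to approximate barycenters, on a fixed support~\cite{UDD,DDG} or a free one~\cite{DFS}.

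\paragraph*{Contributions}
We strengthen both barycenter theorems of~\cite{CVB} and, for the directed version, settle the general case.

First, we extend the discrete theorem to all finitely supported measures with rational masses, and we make it quantitative. If the masses are multiples of $1/N$, the random time $T$ satisfies $\Prob(T>kc^N)\le2^{-k}$, where $c$ depends only on the network. The bound holds for both versions, in every dimension, however close the atoms are and however far apart the measures are.

Second, for positive locally H\"older densities, we prove that either version computes the barycenter almost surely if and only if the measures are compatible. The directed version obeys a zero--one law. Thus we find exactly where the conjecture of~\cite{CVB} holds in this class.

Third, for the directed version, we prove that compatibility is necessary and sufficient for \emph{arbitrary} measures with finite second moments. Neither absolute continuity nor closure under interpolation is needed.

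As a preliminary step we prove consensus for all initial measures on all connected graphs and strongly connected digraphs. For general measures with $d\ge2$, \cite{CVB} treats only directed cycles and undirected paths. This step adapts the convex test functions of~\cite{JJ}.

\paragraph*{Paper organization}
We fix notation in Section~\ref{sec:prelim}, state the results in Section~\ref{sec:results}, and prove them in Section~\ref{sec:proofs}. Section~\ref{sec:opinion} draws a consequence for opinion dynamics, and Section~\ref{sec:concl} lists open questions.

\section{Notation and preliminary concepts}\label{sec:prelim}

Let $\PPd$ be the probability measures on $\R^d$ with finite second moment, with the quadratic Wasserstein distance $W_2$. We write $|\cdot|$ for the Euclidean norm and $\|\mu\|=W_2(\mu,\delta_0)$. We represent couplings by random vectors on auxiliary probability spaces, with expectation $\mathrm E$ and norm $\|X\|=(\mathrm E|X|^2)^{1/2}$. The symbols $\Prob$ and $\mathbb E$ are reserved for the random edges. A pair $(X,Y)$ is \emph{optimal} if its law is an optimal transport plan. The maximum of $\mathrm E\langle X,Y\rangle$ over couplings of $\mu$ and $\nu$ is
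\[
C(\mu,\nu)=\tfrac12\big(\|\mu\|^2+\|\nu\|^2-W_2^2(\mu,\nu)\big),
\]
and it is attained exactly by the optimal pairs.

The agents form the set $V=\{1,\dots,n\}$, $n\ge2$. A \emph{state} is a tuple $\mu=(\mu_1,\dots,\mu_n)$ in $\PPd^n$. A \emph{convex vector} $\lambda\in\R^n$ has nonnegative entries with sum one, and we write $x_\lambda=\sum_i\lambda_ix_i$. A \emph{$\lambda$-barycenter} of $\mu$ is a minimizer of $F(\nu)=\sum_i\lambda_iW_2^2(\nu,\mu_i)$. We use the identity
\begin{equation}\label{eq:var}
\sum_i\lambda_i|z-x_i|^2=|z-x_\lambda|^2+\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2 .
\end{equation}

Let $\DN$ be the set of measures $\frac1N\sum_{k=1}^N\delta_{x_k}$, where points may repeat. Any finite family of finitely supported measures with rational masses lies in some $\DN$. Fix any $\kappa\in(0,1)$. A measure in $\PPd$ is \emph{regular} if it has a density that is positive and locally $\kappa$-H\"older on all of $\R^d$.

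Put $\pi_a(x,y)=(1-a)x+ay$. We use the gluing lemma and the following facts; see~\cite{AGS,Vil} where no other source is given.
\begin{enumerate}[label=(F\arabic*)]
\item If $\gamma$ is optimal, the displacement interpolation $\rho_a=(\pi_a)_\#\gamma$ satisfies $W_2(\rho_a,\rho_b)=|a-b|W_2(\rho_0,\rho_1)$. Any two points $(x,y),(x',y')$ of $\operatorname{supp}\gamma$ satisfy $\langle x-x',y-y'\rangle\ge0$. Hence, for $0<a<1$, the restriction of $\pi_a$ to $\operatorname{supp}\gamma$ has a Lipschitz inverse.
\item A subset of $\PPd$ with uniformly integrable second moments is relatively compact.
\item Call a permutation $\sigma$ \emph{optimal} for the lists $x,y\in(\R^d)^N$ if it minimizes $\sum_k|x_k-y_{\sigma(k)}|^2$. The optimal plans between the corresponding measures in $\DN$ are the mixtures of the plans $\frac1N\sum_k\delta_{(x_k,y_{\sigma(k)})}$ with $\sigma$ optimal.
\item If $\mu$ is absolutely continuous, the optimal plan from $\mu$ to $\nu$ is unique. It is induced by $T_\mu^\nu$, the $\mu$-a.e.\ unique gradient of a convex function pushing $\mu$ to $\nu$.
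\item Barycenters exist, and they are unique when the measures are absolutely continuous~\cite{AC}.
\item If $\mu,\nu$ are regular, then $T_\mu^\nu$ is a $C^{1,\kappa}_{\rm loc}$ diffeomorphism of $\R^d$~\cite[Corollary~5]{CEF}. Its Jacobian is therefore symmetric positive definite.
\end{enumerate}

\section{The algorithm and its analysis}\label{sec:results}

\subsection{The PaWBar algorithm}\label{sub:alg}

\begin{definition}[PaWBar algorithm~\cite{CVB}]
In the directed version, $G$ is a strongly connected digraph on $V$ with weights $a_{ij}\in(0,1)$. In the symmetric version, $G$ is a connected undirected graph and $a_{ij}=1/2$. Edges $\omega_0,\omega_1,\dots$ are drawn independently from a fixed law that gives every edge probability at least $p>0$. When $\omega_t=(i,j)$, an optimal plan $\gamma_t$ between $\mu_i(t)$ and $\mu_j(t)$ is chosen, and
\[
\mu_i(t+1)=(\pi_{a_{ij}})_\#\gamma_t .
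\]
In the symmetric version agent $j$ receives the same new measure. All other measures are unchanged.
\end{definition}

The \emph{network} consists of the graph, its weights and the edge probabilities. A \emph{word} is a finite sequence of edges, and a \emph{run} is an infinite one. Optimal plans need not be unique, so we fix a \emph{rule} that specifies $\gamma_t$ as a function of the initial state and $\omega_0,\dots,\omega_t$. Unless stated otherwise, results hold for both versions and every rule.

Let $A(t)$ be the row-stochastic matrix that performs step $t$ on real numbers. It equals $I_n-a_{ij}e_i(e_i-e_j)^\top$ in the directed version and $I_n-\frac12(e_i-e_j)(e_i-e_j)^\top$ in the symmetric one, where $e_i$ is the $i$th unit vector. Put $\Phi(t,s)=A(t-1)\cdots A(s)$ and $\Phi(s,s)=I_n$. Part (i) below is standard; compare~\cite[Proposition~3.3]{CVB}.

\begin{proposition}[Weights and consensus]\label{prop:cons}
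For every initial state, the following hold with probability one.
\begin{enumerate}
\item For every $s$, $\Phi(t,s)\to\mathbf 1_n\lambda(s)^\top$ as $t\to\infty$, where $\lambda(s)$ is a convex vector with positive entries. In the symmetric version $\lambda(s)=\mathbf 1_n/n$.
\item There is $\mu_\infty\in\PPd$ with $W_2(\mu_i(t),\mu_\infty)\to0$ for all $i\in V$.
\end{enumerate}
\end{proposition}

From now on we discard the null set of runs on which these conclusions fail.

\begin{definition}[Exactness and compatibility]
A run is \emph{exact from time $s$} if $\mu_\infty$ is a $\lambda(s)$-barycenter of $\mu(s)$. We denote this event by $\Ex_s$. A coupling $X=(X_1,\dots,X_n)$ is \emph{compatible} if every pair $(X_i,X_j)$ is optimal. A state is \emph{compatible} if it has such a coupling. It is \emph{strictly compatible} if, in addition, the optimal plan between any two of its measures is unique.
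\end{definition}

For absolutely continuous measures, both notions reduce to the usual condition $T_{\mu_j}^{\mu_k}\circ T_{\mu_i}^{\mu_j}=T_{\mu_i}^{\mu_k}$. The next result shows that closure under interpolation is automatic.

\begin{proposition}[Compatible states]\label{prop:comp}
Let $X$ be a compatible coupling of $\mu(s)$.
\begin{enumerate}
\item For all convex vectors $\alpha,\beta$, the pair $(X_\alpha,X_\beta)$ is optimal, and $\law(X_\alpha)$ is an $\alpha$-barycenter of $\mu(s)$.
\item If $\mu(s)$ is strictly compatible, then so is $\mu(t)$ for all $t\ge s$, with compatible coupling $\Phi(t,s)X$. Moreover $\mu_\infty=\law(X_{\lambda(s)})$, so the run is exact from time $s$.
\end{enumerate}
\end{proposition}

Conversely, all the plans used by an exact run come from one coupling.

\begin{proposition}[Rigidity of exact runs]\label{prop:rigid}
Consider a run in $\Ex_s$ and let $Z$ have law $\mu_\infty$. There is a coupling $X$ of $\mu(s)$, given by a function of $Z$, such that $X(t):=\Phi(t,s)X$ has the following properties for all $t\ge s$.
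\begin{enumerate}
\item $Z=X_{\lambda(s)}$, and for each $i$ the only optimal plan between $\mu_\infty$ and $\mu_i(t)$ is $\law(Z,X_i(t))$.
\item If $\omega_t=(i,j)$, then $\gamma_t=\law(X_i(t),X_j(t))$.
\item For each $i$, the joint law of $\{X_l:\Phi(t,s)_{il}>0\}$ is the same for all runs in $\Ex_s$ that have the same first $t$ edges.
\end{enumerate}
\end{proposition}

\subsection{Analysis of discrete measures}\label{sub:discr}

For initial measures in $\DN$, we call a rule \emph{integral} if it always chooses the plan of an optimal permutation, as is done in~\cite{CVB}. By (F3), this only restricts how ties are broken.

\begin{theorem}[Uniform time bound for rational masses]\label{th:discr}
There is an integer $c$, depending only on the network, with the following property. Let $d,N\ge1$, let the initial measures lie in $\DN$, and let the rule be integral. Then the first time $T$ at which the state is strictly compatible satisfies
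\begin{equation}\label{eq:tail}
\Prob\big(T>k\,c^N\big)\le2^{-k},\qquad k=1,2,\dots
\end{equation}
With probability one,
\[
\mu_\infty\in\operatorname*{arg\,min}_{\nu\in\PPd}\ \sum_{i=1}^n\lambda_i(T)\,W_2^2(\nu,\mu_i(T)),
\]
and $\mu_\infty$ belongs to $\DN$ and has at least as many atoms as each initial measure.

If $\mu_1(0)$ has $N$ atoms at mutual distances at least $\Delta$, and $W_2(\mu_i(0),\mu_1(0))<\Delta/(4\sqrt N)$ for all $i$, then $T=0$.
\end{theorem}

\begin{remark}[Comparison with the earlier theorem]
Theorem~\ref{th:discr} contains~\cite[Theorem~3.4]{CVB}, with the weights counted from time $T$ as in its proof. It also allows unequal masses and supports of different sizes. The proof sketched in~\cite{CVB} waits until the agents are closer than a threshold that depends on their current atoms. The main difficulty is that the atoms may approach one another as fast as the agents do. We handle this with an argument that is invariant under translation and scaling.
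\end{remark}

\subsection{Analysis of absolutely continuous measures}\label{sub:cont}

\begin{theorem}[Dichotomy for regular measures]\label{th:cont}
Suppose the initial measures are regular.
\begin{enumerate}
\item In the directed version, if $\mu(0)$ is compatible, then $\Prob(\Ex_0)=1$. Otherwise, no state $\mu(t)$ is compatible and $\Prob\big(\bigcup_{s\ge0}\Ex_s\big)=0$.
\item In the symmetric version, $\Prob(\Ex_0)=1$ if and only if $\mu(0)$ is compatible.
\end{enumerate}
\end{theorem}

\begin{corollary}[Gaussian measures]\label{co:gauss}
For nondegenerate Gaussian initial measures, $\Prob(\Ex_0)=1$ if and only if, in some orthonormal basis, all the measures have the same correlation matrix. If $n\ge3$ and $d\ge2$, then for Lebesgue-almost every choice of covariances the directed version has $\Prob(\bigcup_s\Ex_s)=0$.
\end{corollary}

\begin{remark}[The bound~\eqref{eq:tail} must depend on $N$]
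In the directed version with $n\ge3$, approximate an incompatible regular state by states in $\DN^n$. Along each word the resulting states converge as $N\to\infty$, because limits of optimal plans are optimal and the limiting plans are unique. The limiting states are incompatible by Theorem~\ref{th:cont}, and compatibility is a closed condition. So, for each $t$, we have $\Prob(T>t)=1$ for all large $N$.
\end{remark}

\subsection{Analysis of general measures}\label{sub:gen}

\begin{theorem}[Characterization for general measures in $\PPd$]\label{th:gen}
Consider the directed version with arbitrary initial measures in $\PPd$. There is a rule with $\Prob(\Ex_0)=1$ if and only if $\mu(0)$ is compatible. If $\mu(0)$ is strictly compatible, then every rule has this property.
\end{theorem}

In particular, when the initial pairwise optimal plans are unique, almost sure exactness of the directed version depends neither on the rule nor on the network. Both sufficiency statements also hold for the symmetric version, with the same proof.

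\begin{remark}[Necessity can fail for the symmetric version]
Take the complete graph on three agents, unit vectors with $u_1+u_2+u_3=0$, and $\mu_i(0)=\frac12(\delta_{u_i}+\delta_{-u_i})$. Optimality pairs $u_i$ with $-u_j$. Three signs cannot be pairwise opposite, so the state is incompatible.

By symmetry, let the first edge be $\{1,2\}$. Both agents then hold the law of $U=\pm(u_1-u_2)/2$, which is orthogonal to $u_3$. The first step involving agent $3$ couples $U$ with some $U'=\pm u_3$ and produces a strictly compatible state. Thus $\mu_\infty=\law((2U+U')/3)$ and $\|\mu_\infty\|=2/3$. Since $|\pm u_1\pm u_2\pm u_3|\le2$, Lemma~\ref{lem:bary} shows that barycenters have norm at most $2/3$. By Proposition~\ref{prop:var}, the run is exact.
\end{remark}

\section{Proofs of results in Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Proofs of results in Subsection~\ref{sub:alg}}

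\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Let $w$ be the list of all edges repeated $n$ times, and let $L$ be its length. The matrices $A(t)$ have positive diagonals, so by connectivity all entries of the product along $w$ are at least some $\theta>0$. With probability one, $w$ occurs infinitely often.

In each column of $\Phi(t,s)$, the minimum is nondecreasing in $t$ and the maximum is nonincreasing. Each occurrence of $w$ after time $s$ leaves the minimum positive and multiplies the difference of the two by at most $1-\theta$. In the symmetric version the matrices are doubly stochastic. This proves (i).

Let $f\ge0$ be convex with at most quadratic growth, and put $v_i(t)=\int f\,d\mu_i(t)$. Convexity gives $v(t+1)\le A(t)v(t)$ entrywise, so $m(t)=\max_iv_i(t)$ is nonincreasing. Put $g(t)=m(t)-\min_iv_i(t)$. If $w$ starts at time $t$, then $m(t+L)\le m(t)-\theta g(t)$. This event is independent of $g(t)$, so
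\[
p^L\theta\sum_{t\ge0}\mathbb E\,g(t)\le\sum_{t\ge0}\mathbb E\,[m(t)-m(t+L)]\le L\,m(0).
\]
Hence $g(t)\to0$, and all $v_i(t)$ have a common limit, with probability one.

For $\varphi\in C_c^\infty(\R^d)$ and large $K$, this applies to $K(1+|x|^2)$ and to $\varphi+K(1+|x|^2)$. So, with probability one, the integrals $\int\varphi\,d\mu_i(t)$ have a common limit for all $\varphi$ in a countable uniformly dense subset of $C_c^\infty(\R^d)$. Taking $f=(|x|-R)_+^2$ gives
\[
\int_{|x|\ge2R}|x|^2\,d\mu_i(t)\le4\max_j\int(|x|-R)_+^2\,d\mu_j(0).
\]
By (F2), the measures $\mu_i(t)$ form a relatively compact set. All their limit points as $t\to\infty$ agree on the test functions, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Write $\mu=\mu(s)$. By gluing, any coupling of $\law(X_\alpha)$ and $\law(X_\beta)$ can be realized as $(X'_\alpha,X''_\beta)$, where $X'$ and $X''$ each have the law of $X$. Then
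\begin{equation}\label{eq:bilinear}
\mathrm E\langle X'_\alpha,X''_\beta\rangle=\sum_{i,j}\alpha_i\beta_j\,\mathrm E\langle X'_i,X''_j\rangle\le\sum_{i,j}\alpha_i\beta_j\,C(\mu_i,\mu_j)=\mathrm E\langle X_\alpha,X_\beta\rangle ,
\end{equation}
so $(X_\alpha,X_\beta)$ is optimal. Next, glue optimal plans from any $\nu$ to the $\mu_i$. By~\eqref{eq:var}, the objective with weights $\alpha$ satisfies
\[
F(\nu)\ge\sum_{i<j}\alpha_i\alpha_jW_2^2(\mu_i,\mu_j)=\sum_i\alpha_i\|X_\alpha-X_i\|^2\ge F(\law(X_\alpha)).
\]
This proves (i).

Now let $\mu$ be strictly compatible. We claim that any $k$ of its measures have only one compatible joint law. For $k\le2$ this is the assumption. For $k\ge3$, let $Y,Y'$ be two compatible couplings, indexed by $1,\dots,k$. Put $U=(Y_3,\dots,Y_k)$ and $U'=(Y'_3,\dots,Y'_k)$. By induction, $(Y_i,U)$ and $(Y'_i,U')$ have the same law for $i=1,2$. So, for every Borel set $S$,
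\[
\Pr\big((Y_1,Y_2)\in\cdot\,,\,U\in S\big)+\Pr\big((Y'_1,Y'_2)\in\cdot\,,\,U'\notin S\big)
\]
is a plan between $\mu_1$ and $\mu_2$. The same is true with $S$ replaced by its complement. The average of these two plans is optimal, so each is optimal and equals $\law(Y'_1,Y'_2)$. Therefore $\Pr((Y_1,Y_2)\in\cdot\,,U\in S)=\Pr((Y'_1,Y'_2)\in\cdot\,,U'\in S)$, which proves the claim.

Suppose equality holds in~\eqref{eq:bilinear}. Then $(X'_i,X''_j)$ is optimal whenever $\alpha_i\beta_j>0$. In particular $X'_i=X''_i$ whenever $\alpha_i\beta_i>0$. Thus the $X'_i$ with $\alpha_i>0$ and the $X''_j$ with $\beta_j>0$ together form a compatible coupling of a subfamily. By the claim, $(X'_\alpha,X''_\beta)$ has the law of $(X_\alpha,X_\beta)$. This law is therefore the only optimal plan between its marginals. By induction on $t$, the algorithm must use these plans, and $\mu_i(t)=\law((\Phi(t,s)X)_i)$. Letting $t\to\infty$ completes the proof of (ii).
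\end{proof}

The next lemma is a form of the known optimality conditions for barycenters~\cite{AC,ABM}. We include a proof that covers arbitrary measures.

\begin{lemma}\label{lem:bary}
Let $\lambda$ have positive entries, let $\nu$ be a $\lambda$-barycenter of $\mu$, and let $Z$ have law $\nu$. The optimal plan between $\nu$ and $\mu_i$ is unique and equals $\law(Z,X_i)$, with $X_i$ a function of $Z$. Moreover $Z=X_\lambda$, and hence $\sum_i\lambda_iC(\nu,\mu_i)=\|\nu\|^2$.
\end{lemma}

\begin{proof}
Realize any choice of optimal plans as $(Z,X_i)$, with the $X_i$ conditionally independent given $Z$. By~\eqref{eq:var},
\[
F(\nu)=\|Z-X_\lambda\|^2+\sum_i\lambda_i\|X_\lambda-X_i\|^2\ge\|Z-X_\lambda\|^2+F(\law(X_\lambda)),
\]
so $Z=X_\lambda$. Taking conditional variances gives $\sum_i\lambda_i^2\Var(X_i\mid Z)=0$. Thus every optimal plan from $\nu$ to $\mu_i$ is induced by a map. This applies to the average of two optimal plans, so the two coincide.
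\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
First consider any run, exact or not, and put $h_i(t)=C(\mu_\infty,\mu_i(t))$. Let $\omega_t=(i,j)$ and $a=a_{ij}$. By gluing, any optimal plan between $\mu_\infty$ and $\mu_i(t+1)$ is the law of $(Z,(1-a)U+aU')$ for some $(U,U')$ with law $\gamma_t$. Therefore
\begin{equation}\label{eq:step}
h_i(t+1)=(1-a)\,\mathrm E\langle Z,U\rangle+a\,\mathrm E\langle Z,U'\rangle\le(1-a)h_i(t)+ah_j(t).
\end{equation}
This is the nonnegative curvature inequality of~\cite[Section~7.3]{AGS}. It gives $h(t+1)\le A(t)h(t)$. Since $\lambda(t)^\top=\lambda(t+1)^\top A(t)$ and $h_i(t)\to\|\mu_\infty\|^2$, we obtain
\begin{equation}\label{eq:mono}
\lambda(t)^\top h(t)\ \text{is nonincreasing and converges to }\|\mu_\infty\|^2 .
\end{equation}

On $\Ex_s$, Lemma~\ref{lem:bary} provides $X$, proves (i) at time $s$, and gives $\lambda(s)^\top h(s)=\|\mu_\infty\|^2$. The sequence in~\eqref{eq:mono} is therefore constant from time $s$ on. As $\lambda(t+1)$ has positive entries, equality holds in~\eqref{eq:step} for every $t\ge s$. So $(Z,U)$ and $(Z,U')$ are both optimal. If (i) holds at time $t$, this forces $U=X_i(t)$ and $U'=X_j(t)$. This gives (ii) at time $t$ and (i) at time $t+1$, so both hold by induction.

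By (ii) and (F1), the pair $(X_i(t),X_j(t))$ is the image of $X_i(t+1)$ under a Borel map determined by $\omega_t$ and $\gamma_t$. By induction, whenever $\Phi(t,s)_{il}>0$, the vector $X_l$ is the image of $X_i(t)$ under a Borel map determined by $i$, $l$ and the first $t$ edges. These edges also determine the law $\mu_i(t)$ of $X_i(t)$. This proves (iii).
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:discr}}

We first find short words that make the disagreement between agents small compared with the spread of their measures. We then show that each such word permanently splits a group of atoms into smaller groups. The symmetric version needs a stability estimate.

\begin{lemma}[Midpoints near a geodesic]\label{lem:stab}
Let $(\rho_u)_{u\in[0,1]}$ be a displacement interpolation, let $\ell=W_2(\rho_0,\rho_1)$, and let $0\le s\le s'\le1/2$. Suppose $\nu$ and $\nu'$ are within distance $\eta$ of $\rho_s$ and $\rho_{s'}$, respectively. Then every midpoint $\zeta$ of $\nu$ and $\nu'$ satisfies
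\[
W_2^2(\zeta,\rho_{(s+s')/2})\le3\ell\eta+6\eta^2 .
\]
\end{lemma}

\begin{proof}
Write $\rho_u=\law(Y_u)$, with $Y_u=(1-u)Y_0+uY_1$ and $(Y_0,Y_1)$ optimal. Put
\[
\bar s=\frac{s+s'}2,\qquad h=(s'-\bar s)\ell\le\frac\ell4,\qquad b=(1-\bar s)\ell,\qquad\tau=\frac{s'-\bar s}{1-\bar s}\le\frac13 .
\]
Then $\tau b=h$ and $Y_{s'}=(1-\tau)Y_{\bar s}+\tau Y_1$. By the triangle inequality, $\zeta$ is within $h+2\eta$ of both $\rho_s$ and $\rho_{s'}$. Glue a vector $Z$ with law $\zeta$ optimally to $Y_{s'}$. Then $\|Z-Y_{s'}\|\le h+2\eta$, and
\[
\|Z-Y_1\|\ge W_2(\rho_s,\rho_1)-W_2(\zeta,\rho_s)\ge b-2\eta .
\]
So $\|Z-Y_1\|^2\ge b^2-4b\eta$, which is trivially true if $b<2\eta$. By~\eqref{eq:var},
\[
(1-\tau)\|Z-Y_{\bar s}\|^2=\|Z-Y_{s'}\|^2-\tau\|Z-Y_1\|^2+\tau(1-\tau)b^2\le8h\eta+4\eta^2 .
\]
The bounds on $h$ and $\tau$ finish the proof.
\end{proof}

\begin{lemma}[Agreement without collapse]\label{lem:focus}
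There is an integer $c_0$, depending only on the network, with the following property. Let $m\ge1$ be an integer, and let $\mu$ be a state of mean-zero measures, not all equal to $\delta_0$. There are an agent $r$ and a word of length at most $c_0m$ such that, whichever optimal plans are used, the resulting state $\mu'$ satisfies
\[
\|\mu'_r\|>0\qquad\text{and}\qquad\max_iW_2(\mu'_i,\mu'_r)\le2^{-m}\|\mu'_r\| .
\]
\end{lemma}

\begin{proof}
Put $R=\max_i\|\mu_i\|>0$. Updates keep all means zero and all norms at most $R$.

\emph{Directed version.} Choose $r$ with $\|\mu_r\|=R$. Go through the other agents in order of increasing graph distance to $r$. For each one, repeat $q$ times the first edge of a shortest path from it to $r$. Agent $r$ never moves. By (F1), each other agent ends within $2R(1-a)^q$ of the next agent on its path, where $a=\min a_{ij}$. Hence $W_2(\mu'_i,\mu'_r)\le2nR(1-a)^q$, and it suffices to take $q$ proportional to $m$.

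\emph{Symmetric version.} Label the agents so that each set $\{1,\dots,k\}$ induces a connected subgraph. Let $D=\max_{i,j}W_2(\mu_i,\mu_j)$ be the diameter of the state. We claim that, for each $k$ and $\delta\in(0,1)$, there is a word $w(k,\delta)$ in that subgraph, independent of $\mu$ and $d$, whose resulting state $\mu'$ satisfies
\begin{equation}\label{eq:claim}
W_2(\mu'_i,\mu'_j)\le\delta D,\qquad W_2(\mu'_i,\mu_1)\le3^kD,\qquad\|\mu'_i\|\ge\frac{\|\mu_j\|}k-\delta D
\end{equation}
for all $i,j\le k$. The construction imitates the iterated barycenter of~\cite{BLL}.

For $k=1$, take the empty word. To pass to $k+1$, apply $w(k,\delta')$, with $\delta'$ chosen below, and then an edge $\{u,k+1\}$ with $u\le k$. The plan used on this edge defines an interpolation from $\rho_0=\mu'_u$ to $\rho_1=\mu_{k+1}$. Its length is at most $\Lambda D$, where $\Lambda=3^k+1$. Now each agent $i\le k+1$ is within $\delta'D$ of $\rho_{s_i}$, where $s_u=s_{k+1}=1/2$ and the other $s_i$ are zero.

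By Proposition~\ref{prop:cons}(i), some word $w'$ on $\{1,\dots,k+1\}$ averages these numbers to within $\delta/(4\Lambda)$ of their mean $1/(k+1)$. The numbers stay in $[0,1/2]$, and $w'$ does not depend on $\delta'$. Apply $w'$ to the measures. By Lemma~\ref{lem:stab}, each step turns a bound $\eta D$ on the distances from the agents to the points $\rho_{s_i}$ into the bound $(3\Lambda\eta+6\eta^2)^{1/2}D$. Choose $\delta'\le\delta/4$ so small that the final bound is at most $\delta D/4$.

All $k+1$ agents then lie within $\delta D/2$ of $\rho_{1/(k+1)}$. This gives the first inequality in~\eqref{eq:claim}. The second follows from $\frac12+\frac\Lambda2+3^k\le3^{k+1}$. For the third, the independent coupling shows that $C(\rho_0,\rho_1)\ge0$, as the means vanish. Thus $\|\rho_s\|^2\ge(1-s)^2\|\rho_0\|^2+s^2\|\rho_1\|^2$, and for $j\le k+1$,
\[
\|\rho_{1/(k+1)}\|\ge\frac{\max\{k\|\mu'_u\|,\|\mu_{k+1}\|\}}{k+1}\ge\frac{\|\mu_j\|}{k+1}-\delta'D .
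\]
Since $\delta'+\delta/2\le\delta$, the claim is proved.

Let $w_0=w(n,1/2)$ have length $L_0$. One step moves each agent by at most half the diameter, and so at most doubles the diameter. The whole word $w_0$ reduces the diameter by at least half. Hence any number of repetitions of $w_0$ moves each agent by at most $K=2^{L_0+1}$ times the starting diameter.

Put $\delta=1/(4n(1+K))$. Apply $w(n,\delta)$ and then $m$ copies of $w_0$. Since $D\le2R$, the final diameter is at most $2^{-m}\cdot2\delta R\le2^{-m}R/(2n)$. Each final norm is at least $R/n-2\delta R(1+K)=R/(2n)$. So any agent can serve as $r$.
\end{proof}

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into blocks, and let $\mathcal K\subseteq(\R^d)^N$ be convex. We call $(\mathcal B,\mathcal K)$ a \emph{trap} if
\begin{itemize}
\item $\mathcal K$ is invariant under the permutations that map each block to itself, and
\item every optimal permutation between two lists in $\mathcal K$ maps each block to itself.
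\end{itemize}
A state in $\DN^n$ is \emph{in the trap} if each of its measures is represented by a list in $\mathcal K$. Under an integral rule it then stays in the trap. Indeed, an update produces the list $((1-a)x_k+ay_{\sigma(k)})_k$, with $x,y\in\mathcal K$ and $\sigma$ optimal, and this list lies in $\mathcal K$.

\begin{lemma}[Refining a trap]\label{lem:trap}
Let $(\mathcal B,\mathcal K)$ be a trap, and obtain $\mathcal B'$ by splitting a block $B$ into $B_1,\dots,B_q$. Let $\varepsilon\ge0$, and let $b_1,\dots,b_q\in\R^d$ have mutual distances greater than $4\varepsilon$. Let $\mathcal K'$ consist of the $x\in\mathcal K$ for which some $v\in\R^d$ satisfies $|x_k-v-b_l|\le\varepsilon$ for all $l$ and all $k\in B_l$. Then $(\mathcal B',\mathcal K')$ is a trap.
\end{lemma}

\begin{proof}
Convexity and invariance are immediate. Let $\sigma$ be optimal for $x,y\in\mathcal K'$. It preserves the blocks of $\mathcal B$, and its restriction to $B$ is optimal for the restricted lists. Translating a restricted list changes the cost of all permutations of $B$ by the same amount, so we may take $v=0$ for both lists.

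Let $J$ be the set of $k\in B$ that $\sigma$ sends to a different sub-block. Each $k\in J$ costs more than $(2\varepsilon)^2$. Since $|J\cap B_l|=|\sigma(J)\cap B_l|$ for every $l$, we can instead match $J$ to $\sigma(J)$ within sub-blocks, at cost at most $(2\varepsilon)^2$ each. Optimality forces $J=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:discr}]
The initial state is in the trap with one block and $\mathcal K=(\R^d)^N$. Suppose the current state is in a trap $(\mathcal B,\mathcal K)$, with lists $x^1,\dots,x^n$.

\emph{Case 1: every list is constant on every block.} Then every optimal permutation between two of the lists gives the same plan as the identity. By (F3), this is the only optimal plan. So the state is strictly compatible, with coupling $(x^1_k,\dots,x^n_k)$ for $k$ uniform.

\emph{Case 2: some list is not constant on some block $B$.} We find a word of length at most $L:=4c_0N$ that puts the state in a trap with more blocks.

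Restrict each list to $B$ and subtract its mean. Optimal permutations preserve $B$ and remain optimal after translation. So the uniform measures on these centered lists themselves evolve by the algorithm, for some choice of optimal plans. Apply to them the word of Lemma~\ref{lem:focus} with $m=4N$. Let $(z_k)_{k\in B}$ be the resulting centered list of agent $r$, and let $R>0$ be its root mean square. By (F3), after a permutation of $B$, the centered list of each agent differs from $z$ by at most $\sqrt N\,16^{-N}R$ in every entry.

We cluster the points $z_k$ by farthest-point traversal~\cite{Gon}. Let $b_1$ be one of them. Given $b_1,\dots,b_l$, put $r_l=\max_k\min_{j\le l}|z_k-b_j|$, and let $b_{l+1}$ be a point $z_k$ attaining the maximum. The points have mean zero, so their diameter is at least $R$. Hence $r_1\ge R/2$. The sequence $r_l$ is nonincreasing, and $r_{|B|}=0$.

Let $l\le N-1$ be the first index with $r_{l+1}\le r_l/10$, and put $\varepsilon=r_l/5$. Then
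\[
\varepsilon\ge10^{-(N-1)}R\ge2\sqrt N\,16^{-N}R .
\]
The points $b_1,\dots,b_{l+1}$ are at least $5\varepsilon$ apart, and each $z_k$ is within $\varepsilon/2$ of one of them. This splits $B$ into $l+1\ge2$ nonempty sub-blocks. Every entry of every permuted centered list is within $\varepsilon$ of the center of its sub-block. So the state is in the finer trap given by Lemma~\ref{lem:trap}.

\emph{The time bound.} Divide time into intervals of length $L$. An interval that starts in Case~2 begins with the required word with conditional probability at least $p^L$. A partition can be refined at most $N-1$ times. Therefore
\[
\mathbb E\,T\le(N-1)Lp^{-L}\le c^N/2
\]
for an integer $c$ depending only on $c_0$ and $p$. Markov's inequality gives $\Prob(T>c^N)\le1/2$. This holds for every initial state in $\DN^n$ and every integral rule. We may therefore apply it conditionally at times $c^N,2c^N,\dots$, which proves~\eqref{eq:tail}.

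\emph{The limit.} By Proposition~\ref{prop:comp}, the run is exact from time $T$. The set $\DN$ is closed, so it contains $\mu_\infty$. By Lemma~\ref{lem:bary}, $\mu_i(T)$ is an image of $\mu_\infty$, and by (F1) each $\mu_i(t)$ is an image of $\mu_i(t+1)$. This gives the statement on the number of atoms.

For the last assertion, apply Lemma~\ref{lem:trap} to the initial trap. Take singleton sub-blocks, the atoms of $\mu_1(0)$ as centers, and $\varepsilon=\sqrt N\max_iW_2(\mu_i(0),\mu_1(0))<\Delta/4$. The initial state is then in Case~1.
\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:cont}}

Interpolation preserves regularity. Indeed, let $\mu,\nu$ be regular, let $f$ be the density of $\mu$, and let $0<a<1$. By (F6), the map $S=(1-a)\mathrm{Id}+aT_\mu^\nu$ is a $C^{1,\kappa}_{\rm loc}$ gradient of a strongly convex function. It is thus a diffeomorphism of $\R^d$ with Lipschitz inverse, and the density $(f/\det DS)\circ S^{-1}$ of $S_\#\mu$ is positive and locally $\kappa$-H\"older.

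We need two tests for compatibility. The first is the commutation condition discussed in~\cite[Section~2.3]{PZ}.

\begin{lemma}\label{lem:commute}
Let $\mu$ be a state of regular measures, fix $j\in V$, and put $T_k=T_{\mu_j}^{\mu_k}$. Then $\mu$ is compatible if and only if, for every $x$, the matrices $DT_k(x)$, $k\in V$, commute.
\end{lemma}

\begin{proof}
The only candidate for a compatible coupling is $X_k=T_k(X_j)$. By (F4), (F6) and continuity, $(X_k,X_l)$ is optimal exactly when $T_l\circ T_k^{-1}$ is the gradient of a convex function on $\R^d$. This means that $DT_l(DT_k)^{-1}$ is everywhere symmetric positive semidefinite. For symmetric positive definite $P,Q$, the matrix $PQ^{-1}$ is symmetric exactly when $P$ and $Q$ commute, and it is then positive definite.
\end{proof}

\begin{lemma}[Short words detect compatibility]\label{lem:test}
Let $Y$ be a coupling of a state $\mu$ of regular measures. Suppose the following holds for every nonempty word of length at most $n$ applied to $\mu$. If its last edge is $(i,j)$, then the last plan used is $\law(Y_\alpha,Y_\beta)$, where $\alpha,\beta$ are rows $i,j$ of the matrix product along the preceding edges. Then $Y$ is compatible.
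\end{lemma}

\begin{proof}
Words of length one give $Y_j=T_{\mu_i}^{\mu_j}(Y_i)$ for each edge $(i,j)$. By connectivity, $Y_k=S_k(Y_1)$ for $C^1$ diffeomorphisms $S_k$ of $\R^d$. Put $J_k=DS_k$.

We show that $J_i^\top J_k$ is everywhere symmetric, by induction on the graph distance $m$ from $i$ to $k$. The case $m=0$ is trivial. Otherwise, take a shortest path $i=i_0,i_1,\dots,i_m=k$ and the word $(i_{m-1},i_m),\dots,(i_0,i_1)$. For this word $\alpha=e_i$, and $\beta$ has support exactly $\{i_1,\dots,i_m\}$. The last plan is between regular measures, so it is induced by a $C^1$ gradient map $H$. Since $Y_1$ has full support, $\sum_l\beta_lS_l=H\circ S_i$ everywhere. Thus
\[
\sum_l\beta_l\,J_i^\top J_l=J_i^\top(DH\circ S_i)J_i
\]
is symmetric. The terms with $l\ne k$ are symmetric by induction, and hence so is $J_i^\top J_k$.

It follows that $M_{ik}:=J_kJ_i^{-1}=J_i^{-\top}(J_i^\top J_k)J_i^{-1}$ is symmetric. It is positive definite when $(i,k)$ is an edge. Moreover $M_{ik}=M_{jk}M_{ij}$, and a product of two symmetric positive definite matrices has positive eigenvalues. By induction along paths, every $M_{ik}$ is positive definite. So $S_k\circ S_i^{-1}$ is the gradient of a convex function, and $(Y_i,Y_k)$ is optimal.
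\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
A compatible regular state is strictly compatible by (F4). Proposition~\ref{prop:comp} then gives $\Prob(\Ex_0)=1$ in both versions.

Consider the directed version, and let $\omega_t=(i,j)$. This step leaves $\mu_j$ unchanged. Among the Jacobians of the optimal maps from $\mu_j$, it only replaces $DT_i$ by $(1-a_{ij})DT_i+a_{ij}I_d$. Since $a_{ij}<1$, Lemma~\ref{lem:commute} shows that $\mu(t+1)$ is compatible if and only if $\mu(t)$ is.

Now suppose $\Prob(\Ex_s)>0$ for some $s$. By L\'evy's zero--one law, $\Prob(\Ex_s\mid\omega_0,\dots,\omega_{t-1})\to1$ almost surely on $\Ex_s$. So there is an initial word $w$, of some length $t\ge s$, for which $\Phi(t,s)$ has positive entries and $\Prob(\Ex_s\mid w)>1-p^n$. Every extension of $w$ by at most $n$ edges has conditional probability at least $p^n$, and therefore begins some run in $\Ex_s$.

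By Proposition~\ref{prop:rigid}(iii), the law of $X$ is the same on all these runs. So is the law of $Y=X(t)$. By Proposition~\ref{prop:rigid}(ii), this coupling of $\mu(t)$ satisfies the hypothesis of Lemma~\ref{lem:test}. Hence $\mu(t)$ is compatible, and so is $\mu(0)$. A union over $s$ completes the proof of (i).

In the symmetric version, suppose $\Prob(\Ex_0)=1$. Then every word begins a run in $\Ex_0$. All these runs have the same limit, by (F5). By Proposition~\ref{prop:rigid}(i), they also have the same coupling $X$. Proposition~\ref{prop:rigid}(ii) and Lemma~\ref{lem:test} show that $X$ is compatible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:gauss}]
Let $\Sigma_k$ be the initial covariances. By (F4), the optimal map from $\mu_1(0)$ to $\mu_k(0)$ is affine, and its linear part is the unique symmetric positive definite $P_k$ with $\Sigma_k=P_k\Sigma_1P_k$. By Lemma~\ref{lem:commute}, compatibility means that all $P_k$ are diagonal in one orthonormal basis. In a given basis, $\Sigma_k=P\Sigma_1P$ for some positive diagonal $P$ exactly when $\Sigma_k$ and $\Sigma_1$ have the same correlation matrix. For $d\ge2$, the commuting pairs $(P_2,P_3)$ form a null set, and the smooth map $(P_2,P_3)\mapsto(\Sigma_2,\Sigma_3)$ sends it to a null set. Both claims now follow from Theorem~\ref{th:cont}.
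\end{proof}

\subsection{Proofs of results in Subsection~\ref{sub:gen}}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Let $X$ be a compatible coupling of $\mu(0)$, and put $X(t)=\Phi(t,0)X$. By Proposition~\ref{prop:comp}(i), the choice $\gamma_t=\law(X_i(t),X_j(t))$ is a valid rule, and its limit $\law(X_{\lambda(0)})$ is a $\lambda(0)$-barycenter. The strictly compatible case is Proposition~\ref{prop:comp}(ii).

Conversely, suppose $\Prob(\Ex_0)=1$ under some rule. Then every word begins a run in $\Ex_0$. The couplings given by Proposition~\ref{prop:rigid} might differ between runs, so we fix their law one agent at a time.

Label the agents by increasing graph distance from agent $1$. For $k\ge2$, let $w_k$ list the edges of a shortest path from $1$ to $k$, starting with the last edge. This word updates only agents with labels below $k$. After the initial word $w_2\cdots w_k$, the first row of the matrix product is positive in columns $1,\dots,k$, and its $k$th row is still $e_k^\top$. By Proposition~\ref{prop:rigid}(iii), $(X_1,\dots,X_k)$ has the same law $Q_k$ on all runs in $\Ex_0$ that begin with this word. The words extend one another, so $Q_k$ is a marginal of $Q_n$.

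Fix $l<k$ and $\varepsilon>0$. Extend $w_2\cdots w_k$ by the word in the directed case of Lemma~\ref{lem:focus}, with root $k$ and $q$ large. The $k$th entry of column $k$ of the matrix product stays equal to one, and all other entries of that column become at least $1-\varepsilon$. Take a run in $\Ex_0$ that begins in this way. Then $\lambda_k(0)\ge1-\varepsilon$. With $R=\max_i\|\mu_i(0)\|$, the vector $Z=X_{\lambda(0)}$ therefore satisfies $\|Z-X_k\|\le2\varepsilon R$. Since $(Z,X_l)$ is optimal,
\[
\|X_l-X_k\|\le W_2(\mu_l(0),\mu_\infty)+2\varepsilon R\le W_2(\mu_l(0),\mu_k(0))+4\varepsilon R .
\]
The left side is determined by $Q_k$, so it does not depend on $\varepsilon$. Letting $\varepsilon\to0$ shows that the $(l,k)$ marginal of $Q_n$ is optimal. Thus $Q_n$ is a compatible joint law.
\end{proof}

\section{A consequence for opinion dynamics}\label{sec:opinion}

In~\cite{CVB}, the measures are also interpreted as the beliefs of individuals in a social network. The variance $\Var(\nu)=\|\nu\|^2-|\int x\,d\nu|^2$ then measures uncertainty. Whenever the group misses the barycenter, it ends up more certain than the barycenter is.

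\begin{proposition}[Loss of variance]\label{prop:var}
Let $F$ be the barycenter objective for an arbitrary initial state with weights $\lambda(0)$, and let $\bar\mu$ minimize it. Then $\mu_\infty$ and $\bar\mu$ have the same mean, and
\[
0\le F(\mu_\infty)-F(\bar\mu)\le\Var(\bar\mu)-\Var(\mu_\infty).
\]
The two variances are equal if and only if the run is exact from time $0$.
\end{proposition}

\begin{proof}
The agents' means evolve by the matrices $A(t)$. By this and Lemma~\ref{lem:bary}, both means equal the $\lambda(0)$-average of the initial means. Put $M=\sum_i\lambda_i(0)\|\mu_i(0)\|^2$, so that
\[
F(\nu)=M+\|\nu\|^2-2\sum_i\lambda_i(0)\,C(\nu,\mu_i(0)).
\]
Lemma~\ref{lem:bary} gives $F(\bar\mu)=M-\|\bar\mu\|^2$, and~\eqref{eq:mono} gives $F(\mu_\infty)\le M-\|\mu_\infty\|^2$. This proves the inequality, so equal variances imply exactness. The formula for $F(\bar\mu)$ also shows that all barycenters have the same variance, which gives the converse.
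\end{proof}

By Theorem~\ref{th:cont}, directed interactions among incompatible regular beliefs produce a strict loss of variance with probability one.

\section{Conclusion}\label{sec:concl}

Compatibility is the exact condition under which the directed PaWBar algorithm computes the barycenter of arbitrary initial measures. For regular measures, it is also the exact condition for the symmetric version. Finitely supported measures with rational masses reach this condition at a time with a uniform geometric tail, whereas incompatible regular measures never reach it under directed updates.

Three questions remain open. We do not know whether the finite-time property holds for finitely supported measures with irrational masses. We do not know whether $c^N$ in~\eqref{eq:tail} can be replaced by a polynomial in $N$. Finally, we have not characterized almost sure exactness of the symmetric version outside the regular class.

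\end{document}
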